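# A NECESSARY AND SUFFICIENT CONDITION FOR UNIFORM SUPERLINEAR CONVERGENCE OF THE PRIMAL-DUAL ACTIVE SET STRATEGY IN $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set strategy is studied for unilaterally constrained quadratic problems with a bounded, self-adjoint, coercive Hessian on $L^2$ of a finite nonatomic measure. It is proved that the method converges superlinearly for all data, uniformly over iterates near the solution, if and only if the Hessian is the sum of a multiplication operator and an operator that improves integrability in the Orlicz scale. The same criterion governs Moreau–Yosida regularized problems. It is applied to Dirichlet control of the Laplace equation with very weak solutions and flux observation in $H^{-1}$, where superlinear convergence had not been expected. On a bounded Lipschitz domain with connected boundary, in any dimension $n\ge2$, uniform superlinear convergence holds for all data if and only if the unit normal has vanishing mean oscillation. For planar domains with a straight-sided corner, an $L^2$ bound is constructed for which a run of the unregularized method converges exactly linearly.

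## 1. Introduction

Fast local convergence of semismooth Newton methods in function space underlies many solvers for problems with pointwise constraints. The basic example is the primal-dual active set strategy for

$$\text{(Q)}\qquad \text{minimize } \tfrac12(Au,u)-(f,u)\ \text{ over } u\in L^2(\omega)\quad\text{subject to } u\le\psi .$$

Hintermüller, Ito, and Kunisch [7] proved local superlinear convergence under the assumption

$$A=\beta I+K,\qquad K:L^2(\omega)\to L^p(\omega)\ \text{bounded for some } p>2. \tag{1.1}$$

See Ulbrich [22] and Schiela [20] for more general theories. The gap between the two norms in (1.1) is needed for Newton differentiability of the max-operation [7, 22]. This explains its role in the proof, but does not tell us whether the algorithm needs it.

The question becomes concrete in the path-following method of Hintermüller and Kunisch [8]. There, Moreau–Yosida regularization creates a norm gap for state constraints and for several boundary control problems. One example resists, namely a Dirichlet control problem of Lions [15] with very weak solutions. Its control-to-adjoint map is not smoothing. It is concluded in [8, section 3.4] that superlinear convergence cannot be expected, and that it may fail after regularization as well. More recently, Papadopoulos and Hintermüller [17] investigated the loss of superlinear convergence under mesh refinement for obstacle and Signorini problems, whose Hessians are unbounded on $L^2$. We are not aware of a condition on $A$ that has been shown to be necessary.

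In this paper we find such a condition and decide the example. Convergence is called *uniformly superlinear* if the ratio of consecutive errors is small whenever the current iterate is close to the solution, regardless of the run to which it belongs (Definition 2.1). This is the estimate that semismooth Newton theory delivers. For bounded, self-adjoint, coercive $A$ the results are as follows.

- Uniform superlinear convergence holds for all data if and only if $A=m+K$, where $m\in L^\infty(\omega)$ and the family $\{|Kh|^2:\|h\|\le1\}$ is uniformly integrable (Theorem 3.1). Thus (1.1) becomes necessary once $\beta$ may vary in space and $L^p$ is replaced by an Orlicz space.
- The inner iteration of [8] obeys the same criterion, independently of the path parameter. For (Q), regularization neither creates nor destroys the property (Corollary 3.1).
- For Lions's problem on a bounded Lipschitz domain with connected boundary, the criterion holds if and only if the unit normal belongs to VMO (Theorem 4.1). So it holds on all such domains of class $C^1$, contrary to the expectation in [8], and it fails on polygons and polyhedra.
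- At a straight-sided planar corner, a single run of the unregularized method can converge exactly linearly to a strictly complementary solution (Theorem 5.1).

Sufficiency in the first item is a small modification of the argument in [7]. The new part is necessity, whose last step uses an averaging device from operator algebras; compare [13].

On smooth boundaries it is classical that the square of the Dirichlet-to-Neumann map agrees with the boundary Laplacian up to lower order terms. This can be derived from Rellich's identity; see [5]. The condition $\nu\in\mathrm{VMO}$ has been characterized through Poisson kernels [14] and through singular integrals [9, 10]. We need a converse that involves only the interior Dirichlet-to-Neumann map. For $n\ge3$ we obtain it by showing that every blow-up of the boundary is a minimal graph.

Section 2 collects properties of one step of the method. The characterization is proved in section 3 and applied to Dirichlet control in section 4. Section 5 treats corners.

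## 2. Problem formulation and properties of the iteration

Let $(\omega,\mu)$ be a finite measure space without atoms. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the real space $L^2=L^2(\omega)$. For a measurable set $B$ we put $B^c=\omega\setminus B$ and $\|h\|_B=\|\chi_Bh\|$. Bounded functions are identified with multiplication operators, and $C$ denotes a generic constant.

**Assumption 2.1.** *The operator $A\in\mathcal L(L^2)$ is self-adjoint, and $(Ah,h)\ge\alpha\|h\|^2$ for some $\alpha>0$ and all $h\in L^2$.*

With the slack $v=\psi-u$ and $q=f-A\psi$, the optimality system of (Q) reads

$$\lambda=Av+q,\qquad v\ge0,\quad\lambda\ge0,\quad v\lambda=0. \tag{2.1}$$

We denote its unique solution by $w^*=(v^*,\lambda^*)$ and set $z^*=v^*+\lambda^*$. Strict complementarity means $z^*>0$ a.e. As $\psi$ ranges over $L^2$, so does $q$. Hence every pair of nonnegative $L^2$ functions with zero product is a solution for suitable data.

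For a measurable set $\mathcal A$ let $w(\mathcal A)=(v,\lambda)$ be the unique solution of

$$\lambda=Av+q,\qquad v=0\ \text{on }\mathcal A,\qquad\lambda=0\ \text{on }\mathcal A^c .$$

**Algorithm PDAS.**

(i) Choose $c>0$ and $w^0=(v^0,\lambda^0)\in L^2\times L^2$; set $k=0$.

(ii) Determine $\mathcal A_k=\{\lambda^k-cv^k>0\}$.

(iii) Compute $w^{k+1}=w(\mathcal A_k)$, increase $k$ by one, and return to (ii).

Given $(v,\lambda)=w(\mathcal A)$, we set

$$\mathcal A^+=\{\lambda-cv>0\},\qquad e(\mathcal A)=\big(\|v-v^*\|^2+\|\lambda-\lambda^*\|^2\big)^{1/2}.$$

Since $v\lambda=0$, the set $\mathcal A^+$ does not change if $c$ is replaced by any positive function.

**Definition 2.1.** *The method is* uniformly superlinear *for the data $q$ if for every $\eta>0$ there is $\delta>0$ such that $e(\mathcal A)\le\delta$ implies $e(\mathcal A^+)\le\eta\,e(\mathcal A)$.*

The error is generated by the *defect*

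$$d_{\mathcal A}=v^*\chi_{\mathcal A}+\lambda^*\chi_{\mathcal A^c},$$

which equals $z^*$ at misclassified points and vanishes elsewhere. To describe its propagation, let $h\in L^2$ and solve

$$\lambda=Av,\qquad v=h\ \text{on }\mathcal A,\qquad\lambda=h\ \text{on }\mathcal A^c. \tag{2.2}$$

The components that are not prescribed define the linear operator $Y_{\mathcal A}h=\lambda\chi_{\mathcal A}+v\chi_{\mathcal A^c}$. Note that $Y_\omega=A$.

**Proposition 2.1.** *The following hold with constants depending only on $\alpha$ and $\|A\|$.*

(i) $\|Y_{\mathcal A}\|\le C$ *and* $\|d_{\mathcal A}\|\le e(\mathcal A)\le C\|d_{\mathcal A}\|$.

(ii) *At points where $d_{\mathcal A}=0$ and $0<z^*<Y_{\mathcal A}d_{\mathcal A}$, one has $d_{\mathcal A^+}=z^*$.*

(iii) *If $h=0$ on $B$, $y=Y_{\mathcal A}h$, and $\tilde y=Y_{\mathcal A\triangle B}h$, then*

$$\|y-\tilde y\|\le C\|y\|_B,\qquad \|y\|_B\le C\max\big(\|y^+\|_B,\|\tilde y^+\|_B\big).$$

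(iv) *If $h=0$ on $B$, then*

$$\|A\|^{-1}\|Ah\|_B^2\le\big((A-Y_{B^c})h,h\big)\le\alpha^{-1}\|Ah\|_B^2 .$$

*Proof.* With $C_0=(1+\|A\|^2)/\alpha$ we have

$$\|v\|^2+\|\lambda\|^2\le C_0(v,\lambda)\quad\text{whenever }\lambda=Av. \tag{2.3}$$

For the solution of (2.2) this says $\|h\|^2+\|Y_{\mathcal A}h\|^2\le C_0(h,Y_{\mathcal A}h)$. The pair $w^*-w(\mathcal A)$ solves (2.2) with $h=d_{\mathcal A}$, and (i) follows.

At the points in (ii), the component of $w(\mathcal A)$ that is not prescribed equals $z^*-Y_{\mathcal A}d_{\mathcal A}<0$. These points therefore change sides and become misclassified.

For (iii), apply (2.3) to the difference of the two solutions of (2.2). The product of its components is zero on $B^c$ and equals $-y\tilde y$ on $B$. Thus

$$R^2:=\|y-\tilde y\|_{B^c}^2+\|y\|_B^2+\|\tilde y\|_B^2\le-C_0\int_By\tilde y\,d\mu .$$

The right-hand side is at most $C_0R\|y\|_B$. It is also at most $C_0R(\|y^+\|_B+\|\tilde y^+\|_B)$. These bounds give the two inequalities.

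Finally, let $A_{BB}$ be the compression of $A$ to $L^2(B)$. For $\mathcal A=B^c$, (2.2) is solved by $v=h-A_{BB}^{-1}\chi_BAh$. The middle term in (iv) therefore equals $(A_{BB}^{-1}\chi_BAh,\chi_BAh)$. $\square$

For an arbitrary starting point,

$$\min(1,c)\,d_{\mathcal A_0}\le|\lambda^0-\lambda^*|+c|v^0-v^*| .$$

By (i), a uniformly superlinear method is therefore locally q-superlinearly convergent in the usual sense.

Next we show that the regularized problems of [8] fit into this framework. Let $X=X_1\times X_2$ and $W$ be Hilbert spaces with $X_1\hookrightarrow L^2$. Let $E\in\mathcal L(X,W)$ be surjective, and let $J$ be a continuous quadratic functional whose Hessian is coercive on $\ker E$. For $\gamma>0$ and a shift $\bar\lambda\in L^2$ consider

$$(\mathrm P_\gamma)\qquad\text{minimize } J(x)+\frac1{2\gamma}\big\|(\bar\lambda+\gamma(x_1-\psi))^+\big\|^2\quad\text{subject to } Ex=f .$$

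The minimizer of $J(x)+(\lambda,x_1)$ subject to $Ex=f$ has first component $x_1=\tilde x_1-G\lambda$. Here $\tilde x_1$ corresponds to $\lambda=0$, and $G\in\mathcal L(L^2)$ is self-adjoint and nonnegative. Define $v$ by $\lambda-\gamma v=\bar\lambda+\gamma(x_1-\psi)$. The optimality condition $\lambda=(\bar\lambda+\gamma(x_1-\psi))^+$ then becomes (2.1) with

$$A_\gamma=(G+\gamma^{-1}I)^{-1},\qquad q=A_\gamma(\gamma^{-1}\bar\lambda+\tilde x_1-\psi). \tag{2.4}$$

A step of Algorithm $\mathrm{PDAS}_\gamma$ in [8, section 5.1] imposes $v=0$ on $\{\lambda^k-\gamma v^k>0\}$ and $\lambda=0$ elsewhere. It is thus a step of Algorithm PDAS for (2.4). The error $e$ is equivalent to the sum of the errors of $x$ in $X$ and of $\lambda$ in $L^2$.

## 3. Characterization of uniform superlinear convergence

We call $K\in\mathcal L(L^2)$ *equi-integrable* if

$$\lim_{t\to0^+}\ \sup_{\mu(F)\le t}\|\chi_FK\|=0 .$$

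By the de la Vallée-Poussin criterion, this holds if and only if

$$\sup_{\|h\|\le1}\int_\omega\Phi(|Kh|)\,d\mu<\infty$$

for some convex increasing $\Phi\ge0$ with $\Phi(t)/t^2\to\infty$ as $t\to\infty$. It is therefore a norm gap in the Orlicz scale. Compact operators and the operators $K$ in (1.1) are equi-integrable.

Let $\mathcal N$ be the linear space of operators $m+K$ with $m\in L^\infty$ and $K$ self-adjoint and equi-integrable. We also introduce the nondecreasing functions

$$\varrho(t)=\sup\{\|\chi_{F^c}A\chi_F\|:\ \mu(F)\le t\},$$

$$\kappa(t)=\sup\{\|\chi_EY_{\mathcal A}\chi_F\|:\ \mathcal A\subset\omega,\ E\cap F=\emptyset,\ \mu(E)\le t,\ \mu(F)\le t\}.$$

**Theorem 3.1.** *Under Assumption 2.1 the following are equivalent:*

(a) *Algorithm PDAS is uniformly superlinear for every $q\in L^2$.*

(b) $\varrho(0^+)=0$.

(c) $A\in\mathcal N$.

*If these conditions fail and $A$ is also bounded in the $L^p$ norm for some $p\in(1,2)$, then* (a) *fails for data with a strictly complementary solution.*

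Condition (c) implies (b), because $\chi_{F^c}m\chi_F=0$ and $\|K\chi_F\|=\|\chi_FK\|$. The remaining assertions follow from the next four propositions.

**Proposition 3.1.** *If $\varrho(0^+)=0$, then $A=m+K$ with $\alpha\le m\le\|A\|$ and $K$ equi-integrable.*

*Proof.* For a finite measurable partition $\pi$ of $\omega$ set $A_\pi=\sum_{P\in\pi}\chi_PA\chi_P$. Then $\alpha\le A_\pi\le\|A\|$. Order the partitions by refinement, and let $M$ be a cluster point of this net in the weak operator topology. Each $\chi_B$ eventually commutes with $A_\pi$, and hence it commutes with $M$. Thus $M$ is multiplication by $m=M1$, and $\alpha\le m\le\|A\|$.

The operator $A_\pi$ is the average of $\sigma A\sigma$ over all $\sigma=\chi_B-\chi_{B^c}$ with $B$ a union of members of $\pi$. Moreover,

$$(A-\sigma A\sigma)\chi_F=2\chi_{B^c}A\chi_{F\cap B}+2\chi_BA\chi_{F\setminus B}$$

has norm at most $4\varrho(\mu(F))$. Averaging and passing to the cluster point give $\|(A-m)\chi_F\|\le4\varrho(\mu(F))$. Since $A-m$ is self-adjoint, it is equi-integrable. $\square$

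**Proposition 3.2.** *If $A=m+K$ as in Proposition 3.1, then* (a) *holds.*

*Proof.* Let $(v,\lambda)=w(\mathcal A)$. Then $\mathcal A^+=\{\lambda-mv>0\}$ and

$$\lambda-mv=\lambda^*-mv^*+K(v-v^*).$$

On $Z=\{d_{\mathcal A^+}>0\}$ it follows that $\min(1,\alpha)\,z^*\le|K(v-v^*)|$. By Proposition 2.1(i),

$$e(\mathcal A^+)\le C\|\chi_ZK\|\,e(\mathcal A).$$

For every $\tau>0$, Chebyshev's inequality gives

$$\mu(Z)\le\mu(\{0<z^*\le\tau\})+C\tau^{-2}e(\mathcal A)^2 .$$

Hence $\mu(Z)\to0$ as $e(\mathcal A)\to0$, and the claim follows. $\square$

We turn to necessity. First we show that any persistent coupling between small sets can be turned into a counterexample. We use Rosenthal's lemma [3, section I.4], which states the following. Given uniformly bounded positive measures $\mu_j$, disjoint measurable sets $U_j$, and $\varepsilon>0$, there is an infinite index set $\mathcal J$ such that $\mu_j(\bigcup_{i\in\mathcal J\setminus\{j\}}U_i)<\varepsilon$ for all $j\in\mathcal J$.

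**Proposition 3.3.** *If $\kappa(0^+)>0$, then* (a) *fails. If $\varrho(0^+)>0$ and $A$ is bounded in the $L^p$ norm for some $p\in(1,2)$, then* (a) *fails with a strictly complementary solution.*

*Proof.* Suppose $\kappa(0^+)>0$. Then there are sets $\mathcal A_j$, disjoint pairs $E_j,F_j$ with $\mu(E_j\cup F_j)\to0$, and functions $h_j$ supported in $F_j$ with $\|h_j\|\le1$, such that $\|Y_{\mathcal A_j}h_j\|_{E_j}$ is bounded away from zero.

Replacing $h_j$ by its positive or negative part, we may assume $h_j\ge0$. Replacing $\mathcal A_j$ by $\mathcal A_j\triangle E_j$ if necessary, we obtain from Proposition 2.1(iii)

$$\|y_j^+\|_{E_j}\ge a>0,\qquad y_j:=Y_{\mathcal A_j}h_j. \tag{3.1}$$

We now separate these configurations. Fix $\varepsilon>0$. By absolute continuity of the integral, we may pass to a subsequence for which $V_j=\bigcup_{i>j}(E_i\cup F_i)$ satisfies

$$\|h_j\|_{V_j}+\|y_j\|_{V_j}\le\varepsilon .$$

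The sets $U_j=(E_j\cup F_j)\setminus V_j$ are pairwise disjoint. By Rosenthal's lemma we may discard further indices, keeping these sets, so that

$$\|y_j\|_{W_j}\le\varepsilon,\qquad W_j=\bigcup_{i\ne j}U_i .$$

Define $z^*$ on $U_j$ by

$$z^*=\begin{cases}2^{-j}h_j&\text{where }h_j>0,\\ 2^{-j-1}y_j&\text{on }E_j\cap\{y_j>0\},\\ 1&\text{on the rest of }U_j,\end{cases}$$

and put $z^*=0$ outside $\bigcup U_j$. Then $z^*\in L^2$. Let $\mathcal A^*$ contain the complement of $\bigcup U_j$, and let it agree on $U_j$ with $\mathcal A_j\triangle\{h_j>0\}$. Choose $q$ so that the solution is

$$\lambda^*=z^*\chi_{\mathcal A^*},\qquad v^*=z^*-\lambda^* .$$

Let $\mathcal B_j$ agree with $\mathcal A^*$ on $W_j$ and with $\mathcal A_j$ elsewhere. Its defect is $2^{-j}\hat h_j$, where $\hat h_j=h_j\chi_{U_j}$. Hence

$$e(\mathcal B_j)\le C2^{-j}. \tag{3.2}$$

We have $\|Y_{\mathcal A_j}\hat h_j-y_j\|\le C\varepsilon$. The sets $\mathcal A_j$ and $\mathcal B_j$ differ only within $W_j$, where $\hat h_j=0$ and $y_j$ has norm at most $\varepsilon$. By Proposition 2.1(iii), the function $\hat y_j=Y_{\mathcal B_j}\hat h_j$ satisfies $\|\hat y_j-y_j\|\le C\varepsilon$.

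Consider the set $U_j\cap E_j\cap\{y_j>0\}$. Where $\hat y_j>y_j/2$, Proposition 2.1(ii) shows that the defect of $\mathcal B_j^+$ equals $2^{-j-1}y_j$. On the remaining part, $y_j\le2|\hat y_j-y_j|$. With (3.1) we conclude

$$e(\mathcal B_j^+)\ge2^{-j-1}(a-C\varepsilon).$$

For small $\varepsilon$, this and (3.2) contradict Definition 2.1.

For the second assertion, take unit vectors $h_j$ supported in sets $F_j$ with $\mu(F_j)\to0$ and $\|Ah_j\|_{F_j^c}\ge a_0>0$. By Hölder's inequality $h_j\to0$ in $L^p$, so $Ah_j\to0$ in measure. For small fixed $\tau>0$ the sets $E_j=\{|Ah_j|>\tau\}\setminus F_j$ therefore satisfy $\mu(E_j)\to0$ and $\|Ah_j\|_{E_j}\ge a_0/2$.

We may thus start the construction with $\mathcal A_j=\omega$, so that $\mathcal A_j^c\subset E_j$ in (3.1). This time put $z^*=1$ outside $\bigcup U_j$. Let $\mathcal B_j$ agree with $\mathcal A_j$ on $U_j$ and with $\mathcal A^*$ elsewhere. The defect is again $2^{-j}\hat h_j$, and $\mathcal A_j\triangle\mathcal B_j\subset W_j\cup V_j$. The same estimates apply. $\square$

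The function $\kappa$ only detects coupling between two small sets. It remains to exclude that $A$ spreads a concentrated function over a large set.

**Proposition 3.4.** *If $\kappa(0^+)=0$, then $\varrho(0^+)=0$.*

*Proof.* Fix $0<s\le t$ and $N\in\mathbb N$. Let $\mu(F)\le s$, and let $h$ be a unit vector supported in $F$. Since $\mu$ has no atoms, we can write $h=h_1+\dots+h_N$ with disjoint supports in $F$ and $\|h_i\|^2=1/N$.

Set $M=\max_i|Ah_i|$, and partition $F^c$ into sets $E_i$ on which the maximum is attained at the index $i$. At most $\mu(\omega)/t$ of these sets have measure greater than $t$. As $A=Y_\omega$, we obtain

$$\|M\|_{F^c}^2=\sum_i\|Ah_i\|_{E_i}^2\le\kappa(t)^2+\frac{\mu(\omega)\|A\|^2}{tN}. \tag{3.3}$$

Now reverse the signs of the pieces one after another:

$$g_j=h-2\sum_{i\le j}h_i,\qquad j=0,\dots,N .$$

At each point the numbers $Ag_j$ pass from $Ah$ to $-Ah$ in steps of size at most $2M$. Hence $F^c$ can be partitioned into sets $B_0,\dots,B_N$ with $|Ag_j|\le M$ on $B_j$.

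For any $\mathcal A$, the values $(Y_{\mathcal A}h,h)$ and $(Y_{\mathcal A}g_j,g_j)$ differ only by cross terms between two disjoint subsets of $F$. Thus they differ by at most $2\kappa(s)$. We use this for $\mathcal A=\omega$ and $\mathcal A=B_j^c$, and apply Proposition 2.1(iv) to both $h$ and $g_j$. This gives

$$\|Ah\|_{B_j}^2\le C\big(\|Ag_j\|_{B_j}^2+\kappa(s)\big)\le C\big(\|M\|_{B_j}^2+\kappa(s)\big).$$

Summing over $j$ and using (3.3), we find

$$\varrho(s)^2\le C\Big(\kappa(t)^2+\frac1{tN}+(N+1)\kappa(s)\Big).$$

Let $s\to0$, then $N\to\infty$, and finally $t\to0$. $\square$

This completes the proof of Theorem 3.1. If $A\in\mathcal N$ is coercive, Proposition 3.1 gives $m\ge\alpha$ and $A^{-1}=m^{-1}-m^{-1}KA^{-1}$. Consequently, under Assumption 2.1,

$$A\in\mathcal N\iff A^{-1}\in\mathcal N. \tag{3.4}$$

**Corollary 3.1.** *Let $\gamma>0$. Algorithm $\mathrm{PDAS}_\gamma$ is uniformly superlinear for every shift $\bar\lambda\in L^2$ if and only if $G\in\mathcal N$. For the regularization of* (Q) *this is equivalent to $A\in\mathcal N$.*

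*Proof.* In (2.4), $q$ ranges over $L^2$ as $\bar\lambda$ does. Apply Theorem 3.1 and (3.4) to $A_\gamma$. For (Q) we have $G=A^{-1}$. $\square$

*Remark* 3.1. Uniformity cannot be dropped from Theorem 3.1. On $\omega=(-1,1)$ let $(Ah)(x)=h(x)-\frac12h(-x)$. Then $\varrho(0^+)=\frac12$. But the iteration decouples into $2\times2$ problems with an M-matrix, so by [7] every run terminates after a bounded number of steps.

## 4. Application to Dirichlet control with very weak solutions

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with connected boundary $\Gamma$, outer unit normal $\nu$, and surface measure $ds$. We take $\omega=\Gamma$. The space $H^1(\Gamma)$ carries the norm $(\|u\|^2+\|\nabla_\Gamma u\|^2)^{1/2}$, and $H^{-1}(\Gamma)$ carries the dual norm.

We use the following known facts [2, 11, 23]. If $y$ is the harmonic extension of $u\in H^1(\Gamma)$, then the nontangential maximal function of its gradient satisfies

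$$\|(\nabla y)_*\|\le C\|u\|_{H^1(\Gamma)}. \tag{4.1}$$

The gradient has nontangential limits a.e., with tangential part $\nabla_\Gamma u$ and normal part $\Lambda u:=\partial_\nu y$. The operator $\Lambda+I:H^1(\Gamma)\to L^2(\Gamma)$ is an isomorphism. Moreover, $\Lambda:W^{1,p}(\Gamma)\to L^p(\Gamma)$ is bounded for $p$ near $2$.

By symmetry, $\Lambda$ extends to a bounded map from $L^2(\Gamma)$ to $H^{-1}(\Gamma)$. It assigns to $u$ the flux of the very weak solution. After absorbing the source term into $y_d\in H^{-1}(\Gamma)$, the problem of [8, section 3.4] reads

$$\text{minimize }\ \frac12\|\Lambda u-y_d\|_{H^{-1}(\Gamma)}^2+\frac\beta2\|u\|^2\quad\text{subject to } u\le\psi. \tag{4.2}$$

This is (Q) with $A=\beta I+S$, where $S$ is the self-adjoint operator given by $(Su,u)=\|\Lambda u\|_{H^{-1}(\Gamma)}^2$.

We write $\nu\in\m{VMO}$ if the mean oscillation of $\nu$ on $\Gamma\cap B(x,r)$ tends to zero as $r\to0$, uniformly in $x\in\Gamma$.

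**Theorem 4.1.** *Let $\beta,\gamma>0$, $y_d\in H^{-1}(\Gamma)$, and $\bar\lambda\in L^2(\Gamma)$ be fixed. The following are equivalent:*

(a) *Algorithm PDAS for* (4.2) *is uniformly superlinear for every $\psi\in L^2(\Gamma)$.*

(b) *The same holds for Algorithm $\mathrm{PDAS}_\gamma$ and the regularization of* (4.2).

(c) *$S-I$ is compact on $L^2(\Gamma)$.*

(d) $\nu\in\mathrm{VMO}$.

*If $\nu\notin\mathrm{VMO}$, then* (a) *and* (b) *each fail for data with a strictly complementary solution.*

The proof occupies the rest of this section.

### 4.1. Reduction to a quadratic form

For $g\in L^2(\Gamma)$ let $y$ be the harmonic function with $\partial_\nu y+y=g$. Define bounded self-adjoint operators $T$ and $Q$ by

$$(Tg,g)=\|y\|_{H^1(\Gamma)}^2,\qquad (Qg,g)=\int_\Gamma\big(|\nabla_\Gamma y|^2-|\partial_\nu y|^2\big)\,ds .$$

The operator $T$ is coercive, and $(T^{-1}u,u)=\|\Lambda u+u\|_{H^{-1}(\Gamma)}^2$. Hence $T^{-1}-S$ is compact. Further,

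$$(Tg,g)-\|g\|^2=(Qg,g)-2(\partial_\nu y,y),$$

so $T-I-Q$ is compact.

By section 3, each of (a) and (b) is therefore equivalent to $Q\in\mathcal N$, while (c) is equivalent to compactness of $Q$. It suffices to prove

$$\nu\in\mathrm{VMO}\ \Longrightarrow\ Q\text{ is compact},\qquad\qquad Q\in\mathcal N\ \Longrightarrow\ \nu\in\mathrm{VMO}. \tag{4.3}$$

For the last assertion of the theorem, note that $S=\Lambda(I-\Delta_\Gamma)^{-1}\Lambda$. Invertibility on an interpolation scale is an open property [21], so $I-\Delta_\Gamma:W^{1,p}(\Gamma)\to W^{-1,p}(\Gamma)$ is invertible for $p$ near $2$. Thus $A$ is bounded on $L^p$ for such $p$. The same result then applies to $A^{-1}$ and $A_\gamma$, and Theorem 3.1 gives the assertion.

### 4.2. Sufficiency of the VMO condition

**Proposition 4.1.** *If $\nu\in\mathrm{VMO}$, then $Q$ is compact.*

*Proof.* The matrix field $W=|\nabla y|^2I-2\nabla y\otimes\nabla y$ is divergence free. We have

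$$(Qg,g)=\int_\Gamma\nu\cdot W\nu\,ds,\qquad\int_\Gamma\zeta\,W\nu\,ds=\int_\Omega W\nabla\zeta\,dx \tag{4.4}$$

for Lipschitz functions $\zeta$. The second formula is Rellich's identity. By (4.1), $\|W_*\|_{L^1}\le C\|g\|^2$.

We claim that $W\nu$ belongs to the local Hardy space $h^1(\Gamma)$. Put $p=(n-1)/n$. For $x\in\Gamma$ and small $r$, let $b$ be the $L^p$ quasi-norm of $W_*$ on $\Gamma\cap B(x,Cr)$. Work in graph coordinates, and consider a point of $\Omega\cap B(x,r)$ at vertical distance $t$ from $\xi\in\Gamma$. This point lies in the approach regions of a surface ball of radius comparable to $t$. Hence $|W|\le\min(W_*(\xi),Cbt^{-n})$ there. Integration in $t$ and then in $\xi$ gives

$$\int_{\Omega\cap B(x,r)}|W|\,dx\le Cb^{1/n}\int_{\Gamma\cap B(x,Cr)}W_*^p\,ds=Cb .$$

If $\zeta$ is supported in $B(x,r)$ and $|\nabla\zeta|\le r^{-n}$, it follows from (4.4) that

$$\Big|\int_\Gamma\zeta\,W\nu\,ds\Big|\le C\big(\mathcal M(W_*^p)(x)\big)^{1/p},$$

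where $\mathcal M$ is the Hardy–Littlewood maximal operator on $\Gamma$. Since $\mathcal M$ is bounded on $L^{1/p}$, the maximal function characterization of $h^1$, applied in charts [6], yields $\|W\nu\|_{h^1}\le C\|g\|^2$.

Given $\varepsilon>0$, there is a Lipschitz field $X$ with $\|\nu-X\|_{\mathrm{bmo}}\le\varepsilon$ [19]. We use the duality of $h^1$ and bmo [6] for $\nu-X$, and Rellich's identity for the components of $X$. This gives

$$|(Qg,g)|\le C\varepsilon\|g\|^2+C_\varepsilon\|\nabla y\|_{L^2(\Omega)}^2 .$$

The last norm squared equals $(\partial_\nu y,y)$, which tends to zero along weakly null sequences $g_j$. Hence $(Qg_j,g_j)\to0$ along all such sequences, and the self-adjoint operator $Q$ is compact. $\square$

### 4.3. Concentrating test functions

Call a bounded sequence in $L^2$ *concentrating* if it tends to zero in measure. A self-adjoint equi-integrable operator maps concentrating sequences to norm null sequences. This follows by splitting each term into a uniformly small part and a part supported in a small set.

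Let $\Theta$ be the radial harmonic function on $\mathbb R^n\setminus\{0\}$ with $\nabla\Theta=x/|x|^n$. For a unit vector $\nu$ let $\nabla_\nu$ and $\operatorname{div}_\nu$ denote the gradient and divergence along the hyperplane $\nu^\perp$. If $\theta$ is the angle between $x$ and $\nu$, direct computation gives

$$|\nabla_\nu\Theta|^2-|\nu\cdot\nabla\Theta|^2=\frac{2\sin^2\theta-1}{|x|^{2n-2}}=-\frac1{n-1}\operatorname{div}_\nu\frac{x}{|x|^{2n-2}} . \tag{4.5}$$

In particular, the integral of (4.5) vanishes over every affine hyperplane with normal $\nu$ that avoids the origin.

Let $x_j\in\Gamma$ and $r_j\to0$. After passing to a subsequence and rotating, the surfaces $\Gamma_j=(\Gamma-x_j)/r_j$ are graphs on growing balls, with a common Lipschitz constant and with the domain below them. They converge locally uniformly to the graph $\Sigma$ of a Lipschitz function $\varphi:\mathbb R^{n-1}\to\mathbb R$. For $P$ strictly above $\Sigma$ and large $j$, the functions

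$$y_j(x)=r_j^{(n-1)/2}\,\Theta(x-x_j-r_jP)$$

are harmonic near $\bar\Omega$. They satisfy $y_j\to0$ in $L^2(\Gamma)$, and $g_j=\partial_\nu y_j+y_j$ is concentrating. By scaling and (4.5),

$$(Qg_j,g_j)=-\frac1{n-1}\int_{\Gamma_j}\operatorname{div}_\nu\frac{x-P}{|x-P|^{2n-2}}\,ds. \tag{4.6}$$

The tails of these integrals are uniformly small, because $\Gamma_j\cap B(0,R)$ has measure at most $CR^{n-1}$.

**Proposition 4.2.** *If $Q\in\mathcal N$, then $Q$ is equi-integrable.*

*Proof.* Write $Q=m+K$. Take $x_j=x_0$, where $x_0$ is a point of differentiability of $\Gamma$ and a Lebesgue point of both $\nu$ and $m$. Then $\Sigma$ is a hyperplane, and the normals of $\Gamma_j$ converge locally in measure. Thus (4.6) tends to zero. On the other hand, $Kg_j\to0$, and $(mg_j,g_j)$ tends to a positive multiple of $m(x_0)$. Hence $m=0$ a.e. $\square$

### 4.4. Necessity in dimension $n\ge3$

The next proof combines an inversion argument of Riesz [18] with a test function of the kind used in maximum principles for varifolds [24].

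**Proposition 4.3.** *If $n\ge3$ and $Q$ is equi-integrable, then $\nu\in\mathrm{VMO}$.*

*Proof.* Otherwise there are $x_j$ and $r_j\to0$ such that the mean oscillation of the normal on $\Gamma_j\cap B(0,1)$ is bounded away from zero. Take $\Sigma$ and $\varphi$ as above.

Push the surface measure of $\Gamma_j$ forward under $x\mapsto(x,\nu(x))$. Along a subsequence, these measures converge weakly on compact sets to a measure $V$ on $\mathbb R^n\times\mathbb S^{n-1}$. Its projection to $\mathbb R^n$ has support $\Sigma$ and gives mass at most $CR^{n-1}$ to balls of radius $R$. Set

$$\Delta_\nu\phi=\Delta\phi-\nu\cdot(D^2\phi)\nu,\qquad \mathcal D(\phi)=\int\Delta_\nu\phi\;dV(x,\nu).$$

*Step 1: $\mathcal D$ vanishes on $C_c^2(\mathbb R^n)$.* Let $p=2n-4$. The vector field in (4.6) is a nonzero multiple of $\nabla|x-P|^{-p}$. Since $Qg_j\to0$, we obtain

$$\mathcal D(|\cdot-P|^{-p})=0\quad\text{for all }P\text{ above }\Sigma .$$

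Translate so that the origin lies above $\Sigma$. Differentiating with respect to $P$, we see that $\mathcal D$ vanishes on the span $\mathcal S$ of all derivatives of $|x|^{-p}$.

We have $\Delta|x|^{-t}=t(t+2-n)|x|^{-t-2}$ and $p>n-2$. Hence $\mathcal S$ contains $|x|^{-p-2k}$ for all $k\ge0$. For a multi-index $\sigma$ and the $i$th unit multi-index $\epsilon_i$,

$$\partial_i\big(x^\sigma|x|^{-p-2k}\big)=\sigma_i\,x^{\sigma-\epsilon_i}|x|^{-p-2k}-(p+2k)\,x^{\sigma+\epsilon_i}|x|^{-p-2k-2}.$$

Induction on $|\sigma|$ shows that $x^\sigma|x|^{-p-2k}\in\mathcal S$ whenever $k\ge|\sigma|$. Thus $|x|^{-p}\pi(x/|x|^2)\in\mathcal S$ for every polynomial $\pi$.

Let $\phi\in C_c^2$. We may assume that $\phi$ vanishes near the origin, and write $\phi=|x|^{-p}\tilde\phi(x/|x|^2)$ with $\tilde\phi\in C_c^2$. Approximate $\tilde\phi$ by polynomials in $C^2$ on a ball that contains the inverted image of $\Sigma$. On $\Sigma$, the second derivatives of the resulting error in $\phi$ are $o(1)|x|^{2-2n}$. This weight is $V$-integrable, so $\mathcal D(\phi)=0$.

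*Step 2: $\Sigma$ is a minimal graph.* Let $w\in C^2$, and suppose that $w|_\Sigma$ has a strict local maximum, equal to zero, at a point $x_0$ with $\nabla w(x_0)\neq0$. Put $\nu_0=\nabla w(x_0)/|\nabla w(x_0)|$. We claim that

$$\Delta_{\nu_0}w(x_0)\le0. \tag{4.7}$$

Apply Step 1 to $((w+\varepsilon)^+)^3$, multiplied by a cutoff that equals one near $x_0$. For small $\varepsilon>0$ the derivatives of the cutoff do not contribute on $\Sigma$. Therefore

$$\int(w+\varepsilon)^+\big(2|\nabla_\nu w|^2+(w+\varepsilon)\Delta_\nu w\big)\,dV=0,$$

where the integral extends over a small neighborhood of $x_0$.

Suppose (4.7) fails. Then there is $c_1>0$ such that, near $x_0$, every unit vector $\nu$ satisfies $\Delta_\nu w>0$ or $|\nabla_\nu w|\ge c_1$. Also $w+\varepsilon\le\varepsilon$ on $\Sigma$ near $x_0$. For small $\varepsilon$ the integrand is thus positive wherever $w+\varepsilon>0$. This set has positive measure, a contradiction.

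Taking $w=\pm(x_n-\eta(x'))$ in (4.7), we find that $\varphi$ is a viscosity solution of

$$\Delta\varphi-\frac{\nabla\varphi\cdot(D^2\varphi)\nabla\varphi}{1+|\nabla\varphi|^2}=0 .$$

On any ball this equation has a classical solution $\bar\varphi$, continuous up to the boundary, with the same boundary values as $\varphi$ [4, Chapter 16]. On a slightly smaller ball, $\bar\varphi-\delta e^{Mx_1}$ is a strict supersolution for large $M$ and small $\delta$. If $\varphi-\bar\varphi$ had a positive maximum, a vertical translate of this supersolution would touch $\varphi$ from above at an interior point. This is impossible. The opposite inequality is analogous, so $\varphi=\bar\varphi$ is smooth.

An entire solution of the minimal surface equation with bounded gradient is affine [16]. Hence $\Sigma$ is a hyperplane.

*Step 3: convergence of the normals.* Write $\Sigma=\{w=0\}$, where $w$ is affine and $\nabla w=\nu_0$ is the upward unit normal. For every cutoff $\zeta\ge0$,

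$$0=\mathcal D(\zeta w^2)=2\int\zeta\,\big(1-(\nu\cdot\nu_0)^2\big)\,dV .$$

All normals point upward, so $\nu=\nu_0$ holds $V$-a.e. Consequently $\int_{\Gamma_j\cap B(0,1)}|\nu-\nu_0|\,ds\to0$. This contradicts the choice of $x_j$ and $r_j$. $\square$

### 4.5. Necessity in dimension $n=2$

Step 1 breaks down in the plane. We use Hankel forms instead, and test them on reproducing kernels as in [1].

Let $\Phi$ be a conformal map from the unit disc onto $\Omega$. We recall two facts [12]. First, $|\Phi'|$ is an $A_\infty$ weight on the unit circle $\mathbb T$. Second, the map $F\mapsto(F\circ\Phi)\sqrt{\Phi'}$ takes the holomorphic functions with $F_*\in L^2(\Gamma)$ onto the Hardy space $\mathcal H^2$ of the disc, and preserves boundary $L^2$ norms.

**Proposition 4.4.** *If $n=2$ and $Q$ is equi-integrable, then $\nu\in\mathrm{VMO}$.*

*Proof.* Regard the unit tangent $\tau=i\nu$ as a complex number, and set $b=\tau\circ\Phi$. Each $F$ as above equals $\partial_1y-i\partial_2y$ for a unique harmonic $y$ with mean zero on $\Gamma$. On $\Gamma$ we have $F\tau=\partial_\tau y+i\partial_\nu y$. Hence

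$$(Qg,\tilde g)=\operatorname{Re}\int_\Gamma F\tilde F\tau^2\,ds$$

for corresponding pairs $(g,F)$ and $(\tilde g,\tilde F)$.

If $F_j$ is concentrating, then $\partial_\tau y_j\to0$ in $L^1(\Gamma)$. So $y_j\to0$ uniformly on $\Gamma$, and $g_j$ is concentrating. Testing with both $\tilde F$ and $i\tilde F$, we obtain

$$\sup_{\|\tilde F\|\le1}\Big|\int_\Gamma F_j\tilde F\,\tau\,dz\Big|\to0 .$$

Transferred to the disc, this states that

$$\operatorname{dist}_{L^2(\mathbb T)}(bh_j,\mathcal H^2)\to0\quad\text{for every concentrating sequence }h_j\in\mathcal H^2. \tag{4.8}$$

The projections of $bh_j$ onto $\mathcal H^2$ are then concentrating as well. By induction, (4.8) holds with $b$ replaced by any polynomial in $b$.

Let $k_a$ be the normalized reproducing kernel of $\mathcal H^2$ at $a$, and let $a_j\to a_0\in\mathbb T$. The sequence $k_{a_j}$ is concentrating, and its mass outside any neighborhood of $a_0$ tends to zero. Since $\Gamma$ is locally a Lipschitz graph, $b$ takes values in a proper closed arc of $\mathbb T$ near $a_0$. On this arc, $\bar z=1/z$ is a uniform limit of polynomials by Runge's theorem. It follows that also $\operatorname{dist}(\bar bk_{a_j},\mathcal H^2)\to0$.

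Let $b(a)$ denote the Poisson extension of $b$. Then

$$\|(b-b(a))k_a\|^2=\operatorname{dist}(bk_a,\mathcal H^2)^2+\operatorname{dist}(\bar bk_a,\mathcal H^2)^2 .$$

For $a=0$ this is Parseval's identity, and the general case follows by a Möbius transformation. Thus the left-hand side tends to zero as $|a|\to1$. As $|k_a|^2$ is the Poisson kernel, $b\in\mathrm{VMO}(\mathbb T)$.

On short arcs of $\mathbb T$, the bounded function $b$ is therefore close to a constant outside a set of small relative measure. The $A_\infty$ condition transfers this property to $\tau$ on short arcs of $\Gamma$. Hence $\nu\in\mathrm{VMO}$. $\square$

Propositions 4.1–4.4 establish (4.3), and Theorem 4.1 is proved.

## 5. Linear convergence at a corner

In view of Remark 3.1, one may ask whether the failure in Theorem 4.1 can be seen along a single run. We show this for planar domains with a corner, among them the unit square.

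**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be as in section 4, and suppose that near some boundary point it coincides with a sector of angle $\vartheta\in(0,2\pi)\setminus\{\pi\}$. Let $\beta>0$ and $y_d\in H^{-1}(\Gamma)$. Then there are $\psi\in L^2(\Gamma)$, $\theta\in(0,1)$, and a run of Algorithm PDAS for* (4.2) *such that the solution is strictly complementary and*

$$C^{-1}\theta^k\le\|w^k-w^*\|\le C\theta^k\qquad\text{for all }k .$$

Every tail of this run is again a run. Hence local superlinear convergence fails in every neighborhood of the solution.

Place the vertex at the origin, so that the sector is $0<\arg z<\vartheta$. We identify $L^2(0,r)$, on the side $\arg z=0$, with $L^2(-\log r,\infty)$ by means of $\tilde u(t)=e^{-t/2}u(e^{-t})$. This map is unitary and preserves signs.

**Proposition 5.1.** *In the variable $t$, the compression of $S-I$ to $L^2(0,r)$ differs from the compression of a convolution operator by $o(1)$ in norm as $r\to0$. The convolution kernel $\mathsf k$ has Fourier transform*

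$$\hat{\mathsf k}(\xi)=\frac{2(1+\cos\vartheta)}{\cosh(2\vartheta\xi)-\cos\vartheta}.$$

*Proof.* Let $u\in C_c^\infty(0,r)$ with $\|u\|=1$, and put $p=\pi/\vartheta>\frac12$. The function

$$Z(z)=\frac1{i\pi}\int_0^r\frac{p\rho^{p-1}u(\rho)}{\rho^p-z^p}\,d\rho$$

is holomorphic in the sector. Its real part equals $u$ on one side and zero on the other.

For $-1<\operatorname{Re}a<0$ we have

$$\int_0^\infty\frac{x^a\,dx}{x+1}=-\frac\pi{\sin\pi a},\qquad \mathrm{p.v.}\!\int_0^\infty\frac{x^a\,dx}{x-1}=-\pi\cot\pi a .$$

The traces of $\operatorname{Im}Z$ on the two sides are therefore obtained from $u$ by the Mellin multipliers $\cot(\vartheta\sigma)$ and $1/\sin(\vartheta\sigma)$, where $\sigma=-\frac12+i\xi$. The sum of their squared moduli is $1+\hat{\mathsf k}(\xi)$. By Plancherel's theorem, the squared norm of $\operatorname{Im}Z$ on the boundary of the sector equals $1+(\mathsf k*\tilde u,\tilde u)$.

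For $|z|\ge2r$ we have

$$|Z(z)|+|z|\,|Z'(z)|\le Cr^{p-1/2}|z|^{-p}. \tag{5.1}$$

Let $\zeta$ be a fixed radial cutoff that equals one near the vertex and is supported where $\Omega$ agrees with the sector. By (5.1), the harmonic extension of $u$ differs from $\zeta\operatorname{Re}Z$ by a function in $H_0^1(\Omega)$ whose Laplacian is $o(1)$ in $L^2(\Omega)$. The Cauchy–Riemann equations then give

$$\Lambda u=\partial_\tau w+o(1)\quad\text{in }H^{-1}(\Gamma),\qquad w=\zeta\operatorname{Im}Z .$$

Fourier series in arclength show that

$$\|\partial_\tau w\|_{H^{-1}(\Gamma)}^2=\|w\|^2-\|w\|_{H^{-1}(\Gamma)}^2 .$$

By (5.1), the boundary norm of $\operatorname{Im}Z$ outside $|z|\le\sqrt r$ is $o(1)$. Hence $w=o(1)$ in $L^1(\Gamma)$, and so in $H^{-1}(\Gamma)$. We conclude that

$$(Su,u)=1+(\mathsf k*\tilde u,\tilde u)+o(1)$$

uniformly in $u$. Both operators are self-adjoint, so the claim follows. $\square$

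*Proof of Theorem* 5.1. Since $\hat{\mathsf k}$ is a positive even Schwartz function, $\mathsf k$ is a real Schwartz function with $\mathsf k(0)>0$. Choose $d>0$ such that $\mathsf k\ge\mathsf k(0)/2$ on $[-2d,2d]$. For $0<\ell<d$ and large $t_0$ set

$$F_j=(t_0+jd,\ t_0+jd+\ell),\qquad\phi_j=\ell^{-1/2}\chi_{F_j},\qquad D=\bigcup_{j\ge0}F_j .$$

Put $m=\beta+1$. By Proposition 5.1, the compression of $A$ to $L^2(D)$ is $m(I+K)$ with $K=K_0+K_1$. Here $K_0$ has kernel $\mathsf k/m$, and $\|K_1\|\to0$ as $t_0\to\infty$, uniformly in $\ell$.

The decay of $\mathsf k$, Schur's test, and the choice of $d$ give constants $0<a\le b$, independent of $\ell$ and $t_0$, such that

$$\|K_0\|\le b\ell,\qquad |K_0h|\le b\ell\|h\|\phi_j\ \text{ on }F_j,\qquad K_0\phi_j\ge a\ell\phi_{j+1}\ \text{ on }F_{j+1}. \tag{5.2}$$

Set $\delta=a/(4b)$. Choose $\ell$ with $b\ell\le\delta/8$, put $\theta=a\ell/4$, and choose $t_0$ such that $\|K_1\|\le\delta\theta/16$. Then $\|K\|\le\delta/4$ and $\theta\le\delta/32$.

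Let $g=\sum_j\theta^j\phi_j$. Starting from $\mathcal I_0=F_0$, define $p_k\in L^2(\mathcal I_k)$ and $\mathcal I_{k+1}$ recursively by

$$p_k+Kp_k=g\ \text{ on }\mathcal I_k,\qquad\mathcal I_{k+1}=\{t\in D:\ g\le Kp_k\}.$$

We claim that

$$\|g\chi_{\mathcal I_k}-\theta^k\phi_k\|\le\delta\theta^k\qquad\text{for all }k\ge0. \tag{5.3}$$

This is clear for $k=0$. If it holds for $k$, then $\|p_k\|\le2\theta^k$ and $\|p_k-\theta^k\phi_k\|\le2\delta\theta^k$. We use (5.2) on three parts of $D$.

- On $F_j$ with $j\le k$, we have $|K_0p_k|\le g/2$. Hence $g\le2|K_1p_k|$ on $F_j\cap\mathcal I_{k+1}$.
- On $F_{k+1}$, we have $K_0p_k\ge(a-2\delta b)\ell\theta^k\phi_{k+1}=2g$. Hence $g\le|K_1p_k|$ on $F_{k+1}\setminus\mathcal I_{k+1}$.
- On the union of the remaining intervals, $g$ has norm at most $2\theta^{k+2}$.

Altogether,

$$\|g\chi_{\mathcal I_{k+1}}-\theta^{k+1}\phi_{k+1}\|\le4\|K_1\|\theta^k+2\theta^{k+2}\le\delta\theta^{k+1},$$

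which proves (5.3).

We return to the original variable and extend $p_k$ by zero. Choose $\psi$ so that

$$v^*=0,\qquad\lambda^*=mg\ \text{ on }D,\qquad\lambda^*=1+\sum_k|Ap_k|\ \text{ on }\Gamma\setminus D .$$

The series converges in $L^2$, and $\lambda^*>0$ a.e. Then

$$w^k:=w(\Gamma\setminus\mathcal I_k)=(-p_k,\ \lambda^*-Ap_k).$$

Outside $D$ we have $v^k=0$ and $\lambda^k>0$. On $D$ we have $\lambda^k-mv^k=m(g-Kp_k)$. The next active set is therefore $\Gamma\setminus\mathcal I_{k+1}$, and $(w^k)$ is a run of Algorithm PDAS. The defect of $\Gamma\setminus\mathcal I_k$ is $mg\chi_{\mathcal I_k}$. Proposition 2.1(i) and (5.3) complete the proof. $\square$

*Remark* 5.1. The bounds $\psi$ in our counterexamples are only known to lie in $L^2$. The results do not decide the rate of convergence on a polygon for smooth data.
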